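# Sharp Misclassification Thresholds for Expectation Maximization in Ising Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinclair and Hooker (2017) proposed an expectation maximization update, built from node-wise logistic regressions, for Ising models whose states are misclassified with known probabilities. We determine how much misclassification such an update tolerates, in the worst case, before the true parameter stops attracting its unpenalized population iteration. Let $\tau$ bound the total absolute edge weight at each node. If the regressions are fitted jointly, the threshold has order $e^{-2\tau}$ for large $\tau$, uniformly in the number of nodes $p$. Our bounds match up to a constant for each fixed degree bound $d\ge15$, and up to a factor $O(\tau)$ in general. If the regressions are fitted separately and averaged, the threshold vanishes with the dimension: it has order $p^{-1/2}$ for every sufficiently large fixed $\tau$, with degrees unrestricted. Explicit networks attain both thresholds.

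## 1 Introduction

This paper finds the limits of an expectation maximization (EM) method for selecting a graphical model from binary data recorded with error. We construct networks on which the method is pushed away from the truth, although the error probabilities are known, the E step is exact and the data are unlimited. We then prove that this cannot happen at error probabilities of smaller order.

Ravikumar et al. (2010) select the graph of an Ising model by a penalized logistic regression at each node, a method known as RWL. Sinclair and Hooker (2017) analyzed RWL under misclassification, and their guarantee only includes edges above a weight that does not shrink with the sample size. To improve the fit, they reweight the possible true states by their posterior probabilities and rerun the regressions. Their Regularized EM Theorem concerns the first such update. It covers an open set of misclassification laws, of unspecified size, around a deterministic law. They also report a small loss of accuracy by the third update.

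Replacing the likelihood in the M step by the pseudo-likelihood of Besag (1975) goes back to Chalmond (1989); see Stoehr (2017) and Younes (2024, Section 18.3.3). For ordinary EM, positive observed information makes the truth locally attracting (Dempster et al., 1977), but that argument needs the full likelihood. For missing data, Liang et al. (2018) study an iteration whose fitting step estimates the full-likelihood maximizer, and Zhang and Chen (2023) study a node-wise Bayesian imputation scheme. We know of no earlier result that locates a noise threshold for the regression update.

The data themselves are not the obstacle. With known flip probabilities bounded away from $1/2$, bounded total weight at each node and a fixed minimum edge weight, $O(\log p)$ observations determine the graph (Goel et al., 2019). The non-identifiability examples of Bresler et al. (2008) and Katiyar et al. (2020) need unknown flip probabilities.

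We find two separate obstacles in the algorithm. The first appears, up to a constant factor, as soon as a node's neighbors can outweigh its recorded state, and two misclassified nodes are enough to produce it. The second comes from averaging separately fitted regressions, which can amplify errors by a factor of order $\sqrt p$. Joint fitting removes the second obstacle but not the first.

Section 2 defines the updates and states the results. Sections 3 and 4 specify the two networks. Proofs are in the appendices.

## 2 EM Updates and Their Theoretical Limits

### 2.1 Misclassified Ising Model

Let $V=\{1,\dots,p\}$, and let $X\in\{-1,1\}^V$ have law
$$P_{\theta^*}(x)\propto\exp\Big\{\sum_{s<t}\theta^*_{st}x_sx_t\Big\}.$$
Parameters are symmetric matrices with zero diagonal. We observe $\tilde X$, obtained by flipping each $X_s$ independently with known probability $\gamma_s$. Its law under parameter $\theta$ is $\tilde P_\theta$.

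We take $\gamma_s<1/2$, since probabilities above $1/2$ reduce to this case by relabeling $\tilde X_s$. Put $\gamma=\max_s\gamma_s$. Nodes with $\gamma_s>0$ are *candidates*, and the others are *participants*.

Throughout, $d$ bounds the degrees and $\tau$ bounds the *width* $\max_r\sum_s|\theta^*_{rs}|$. As in the dependency condition of Sinclair and Hooker, $D_{\max}$ bounds the largest eigenvalue of $E[X_{\setminus r}X_{\setminus r}^T]$ for every $r$. One may always take $D_{\max}=p$.

### 2.2 E Step and M Step

Given a current parameter $\theta$ and a law $Q$ for the observations, the E step forms
$$\bar P_\theta(x)=\sum_yQ(y)\,P_\theta(X=x\mid\tilde X=y).$$
The M step maximizes, over matrices $b$ with rows $b_r$ and zero diagonal,
$$\sum_r\Big(E_{\bar P_\theta}\big[x_r\,b_r\cdot x-\log2\cosh(b_r\cdot x)\big]-\lambda\|b_r\|_1\Big).\tag{1}$$
We update all nodes. In both of our networks every node is within distance two of a candidate, so this agrees with the update set of Sinclair and Hooker computed on the true graph.

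The next E step needs one weight for each pair, and Sinclair and Hooker do not specify how $b_{st}$ and $b_{ts}$ are merged. We treat two kinds of rule.

* **Node-wise update.** Maximize (1) row by row and fix $\omega\in(0,1]$. For a candidate $s$ and a participant $t$, use $\omega b_{st}+(1-\omega)b_{ts}$. For other pairs, use $(b_{st}+b_{ts})/2$. Plain averaging is $\omega=1/2$.
* **Joint update.** Maximize (1) over symmetric $b$.

The *sample update* takes $Q$ to be the empirical law of $n$ independent observations and $\lambda=\lambda_n$. The *population update* $M$ takes $Q=\tilde P_{\theta^*}$ and $\lambda=0$.

We have $M(\theta^*)=\theta^*$. Let $J$ be the Jacobian of $M$ at this point. The update is *stable* if $J$ has spectral radius below one. It is *unstable* if $J$ has an eigenvalue with real part above one. Instability in this sense survives damping, since $I+\eta(J-I)$ has such an eigenvalue for every $\eta>0$.

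### 2.3 Thresholds

**Theorem 1 (Stability).** *Put $\nu=1+\min(\tau,d)$ and $\kappa=16\nu\gamma e^{2\tau}$, and suppose $\kappa\le1$. For every $p$, the spectral radius of $J$ is at most*

*(a) $\kappa$ for the joint update;*

*(b) $\kappa e^{2\tau}\sqrt{2\nu D_{\max}}$ for every node-wise update.*

**Theorem 2 (Two candidates).** *Fix the joint update or a node-wise update. There are constants $C,\tau_0$ such that, for every $\tau\ge\tau_0$, the update is unstable on a model with 16 nodes, width at most $\tau$ and two candidates, each flipped with probability $Ce^{-2\tau}$.*

**Theorem 3 (High dimension).** *There is an absolute constant $\tau_1$ with the following property. For each node-wise update there are $C,\gamma_0>0$ such that, for every sufficiently large $p$ divisible by 5, some $p$-node model of width at most $\tau_1$ satisfies
$$\max\{\operatorname{Re}\mu:\ \mu\text{ an eigenvalue of }J\}\ \ge\ \gamma\sqrt p/C$$
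whenever its candidates share a flip probability $\gamma\in(0,\gamma_0]$. No two of its candidates are adjacent.*

Let $\gamma_{\rm joint}(\tau,d)$ be the supremum of all $g$ such that the joint update is stable on every model with width at most $\tau$, degree at most $d$ and $\gamma\le g$. Define $\gamma_\omega(\tau,D)$ likewise for a node-wise update, replacing the degree bound by $D_{\max}\le D$.

**Corollary.** *For $d\ge15$ and $\tau\ge\tau_0$,*
$$\frac{e^{-2\tau}}{16(1+\min(\tau,d))}\ \le\ \gamma_{\rm joint}(\tau,d)\ \le\ Ce^{-2\tau}.$$
*For $\tau\ge\tau_1$ and sufficiently large $D$,*
$$\frac{e^{-4\tau}}{23(1+\tau)^{3/2}\sqrt D}\ \le\ \gamma_\omega(\tau,D)\ \le\ \frac{C_\omega}{\sqrt D}.$$
*The second display also holds with the constraint $p\le D$ in place of $D_{\max}\le D$.*

The lower bounds follow from Theorem 1. The upper bounds follow from Theorem 2 and from Theorem 3 with $p=5\lfloor D/5\rfloor$.

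The scale $e^{-2\tau}$ has a direct meaning. The posterior odds that a recorded state is wrong are at most $e^{2\tau}\gamma/(1-\gamma)$, and this bound is attained. So, up to a constant factor, a stability guarantee based on width cannot extend past the range in which the E step always favors the recorded states.

The next result translates stability into statements about the iterates.

**Proposition.** *Fix a model and an update, and let $\lambda_n\to0$.*

*(a) If the update is stable, sample iterates started in a fixed neighborhood of $\theta^*$ satisfy $\limsup_k\|\theta^{(k)}-\theta^*\|=O_P(n^{-1/2}+\lambda_n)$.*

*Now suppose that the update is unstable.*

*(b) There are parameters arbitrarily near $\theta^*$ from which one population update lowers the expected log likelihood of $\tilde X$.*

*(c) After $\theta^*$ is multiplied by a suitable $t\le1$, which may be arbitrarily near 1, the following holds for some $\rho>0$. From Lebesgue-almost every start, the $k$th population iterate is farther than $\rho$ from $\theta^*$ for infinitely many $k$. For each such $k$, so is the sample iterate, with probability tending to one.*

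*(d) Suppose also that $\theta^*_{st}\ne0$ for all $s\ne t$, as an arbitrarily small perturbation ensures. Then, with probability tending to one, every fixed point of the sample update in a fixed ball around $\theta^*$ is unstable.*

Theorems 1, 2 and 3 and the Proposition are proved in Appendices A, B, C and D, respectively.

## 3 A Network with Two Candidate Nodes

### 3.1 Network Specification

The candidates are $u,v$. The participants are two reference nodes $c,c'$ and twelve context nodes. Put
$$I_u=(1-x_cx_u)/2,\qquad I_v=(1-x_cx_v)/2,$$
and give each context node $s$ the indicator $(1+x_cx_s)/2$. Any quadratic polynomial in these indicators is, up to a constant, an Ising energy without external field.

Four context indicators are called $t_1,\dots,t_4$. The other eight belong to *count nodes*, which form four pairs with indicator sums $A_+,A_-,B_+,B_-$. For a large number $N$, define:

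| type $i$ | $k_i$ | $\pi_i^{10}$ | $\pi_i^{01}$ | $\pi_i^{11}$ |
|---|---|---|---|---|
| 1 | $(1,0)$ | $N$ | $1/N$ | $1/N$ |
| 2 | $(0,1)$ | $1/N$ | $N$ | $1/N$ |
| 3 | $(1,2)$ | $2$ | $1/N$ | $2$ |
| 4 | $(2,1)$ | $1/N$ | $2$ | $2$ |

Set $\pi_i^{00}=\pi_i^{10}\pi_i^{01}/\pi_i^{11}$, so that $\log\pi_i^{I_uI_v}$ is affine in $(I_u,I_v)$. We constrain the context by a quadratic penalty, a standard device (Lucas, 2014):
$$\begin{aligned}\Phi={}&\Big(\sum_it_i-1\Big)^2+\Big(A_++A_--\sum_ik_{i1}t_i\Big)^2\\&+\Big(B_++B_--\sum_ik_{i2}t_i\Big)^2+(A_++B_+)(A_-+B_-).\end{aligned}$$
This is a nonnegative integer. A participant configuration is *valid* if $x_c=x_{c'}$ and $\Phi=0$. It then has a unique type $i$ with $t_i=1$, and
$$\Delta:=(A_+-A_-,\ B_+-B_-)=\pm k_i .$$
Flipping any one participant destroys validity.

Let $m_i$ be the number of valid configurations of type $i$. The model has unnormalized weights
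$$\begin{aligned}\pi(x)={}&\exp\Big\{\beta x_ux_v+\tfrac\beta2(x_u+x_v)(x_c+x_{c'})+(\beta+L)x_cx_{c'}-4\beta-L-L\Phi\Big\}\\&\times\prod_i\big(\pi_i^{I_uI_v}/m_i\big)^{t_i}.\end{aligned}\tag{2}$$
Both candidates have flip probability $\gamma=R\varepsilon$, where $\varepsilon=e^{-4\beta}$. The numbers $N,L,R$ will be large constants. The width is at most $2\beta+C(N,L)$.

### 3.2 Results

Suppose $x_c=x_{c'}$. If one candidate is recorded as disagreeing with the references, the E step attributes this to noise. If both are, it believes the record.

Perturb the energy by $I_u\,a\cdot\Delta+I_v\,b\cdot\Delta$, with $a,b\in\mathbb R^2$. This adds false edges between the candidates and the count nodes. Appendix B shows that, in the limit of large constants, the joint update subtracts from $(a,b)$ the correction
$$a'=\Big(0,\frac{2s_1+s_2}9\Big),\qquad b'=\Big(\frac{s_1+2s_2}9,0\Big),\qquad s=a+b.\tag{3}$$
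For $a=(0,-1)$ and $b=(1,0)$, the correction is $-\frac19(a,b)$. It has the wrong sign, so these false edges grow by the factor $10/9$ at each linearized step. For a node-wise update the factor is $1+\omega/9$.

## 4 A High-Dimensional Network

### 4.1 Network Specification

There are $N$ units and $p=5N$ nodes. Each unit contains participants $z_1,z_2,z_3$ and candidates $u,v$. We use the same letters for their spins.

For each $i$, the $N$ copies of $z_i$ form a Curie–Weiss model with edge weights $\beta/(N-1)$, where $\beta>1$. The three blocks are independent. Let $m\in(0,1)$ solve $m=\tanh(\beta m)$.

Given all participants, the candidates are independent. Within a unit they have means $\tanh h_u$ and $\tanh h_v$, where
$$h_u=a(z_1+z_2)+cz_3,\qquad h_v=a(z_1+z_3)+cz_2,\qquad c=c_0/\sqrt N.$$
We fix $a$ by $T:=\tanh2a=1/\sqrt2$. The constants $\beta$ and $c_0$ are chosen in Appendix C.

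The conditional log probability of $u$ is $uh_u-\log2\cosh h_u$. An even function of three spins is a constant plus pairwise terms, which is the star–triangle transformation (Fisher, 1959). The joint law is therefore an Ising model. Its width is bounded in terms of $\beta$ once $|c|\le1$.

### 4.2 Results

The average of the $u$ spins is within order $N^{-1/2}$ of a linear function of the block averages. The small difference carries information about the product of the three block signs, and the same holds for $v$.

Each regression uses this information through large coefficients that nearly cancel within its own row. Merging different rows destroys the cancellation. Appendix C shows that the uncancelled part feeds back into the next E step with gain of order $\gamma\sqrt N$.

## 5 Conclusion

The misclassification that the update can tolerate is exponentially small in the width. With averaged regressions it also shrinks like $D_{\max}^{-1/2}$, a loss that joint fitting avoids.

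These are worst-case statements about stability at the truth, and their sample versions fix the model while the penalty vanishes. They do not contradict the one-step theorem of Sinclair and Hooker. We have not determined the trajectory from the RWL start, or the effect of a penalty that stays large. The network of Section 4 is dense, and we do not know whether bounded degree allows the same loss. For node-wise updates with a large fixed bound on $D_{\max}$, our results place the exponent of $e^{-\tau}$ between 2 and 4.

## Appendix A: Proof of Theorem 1

### A.1 Linearization

Expectations are under the true model, and $\|F\|^2=EF^2$ for a function $F$. Put
$$h_r=\sum_s\theta^*_{rs}x_s,\qquad \xi_r=x_r-\tanh h_r,\qquad w_r=\operatorname{sech}^2h_r\ge e^{-2\tau}.$$
Let $\partial_rF=(F|_{x_r=1}-F|_{x_r=-1})/2$ and $\|\nabla F\|^2=\sum_r\|\partial_rF\|^2$. Then
$$E[\xi_rF\mid X_{\setminus r}]=w_r\,\partial_rF.\tag{4}$$
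Define $KF(x)=E\big[E[F(X)\mid\tilde X]\mid X=x\big]$. We identify a perturbation $\delta$ with the quadratic $f=\sum_{s<t}\delta_{st}x_sx_t$. For a matrix $G$ with zero diagonal, write $g_r=\sum_sG_{rs}x_s$.

**Lemma 1.** *Let $G$ minimize $\sum_rE[w_r(\partial_r(f-Kf)-g_r)^2]$, over symmetric matrices for the joint update and over all matrices for a node-wise update. Then $J\delta$ equals $G$, merged as in Section 2.2 in the node-wise case. Using $Kf$ in place of $f-Kf$ gives $(I-J)\delta$.*

*Proof.* In the population,
$$\bar P_\theta(x)=P_\theta(x)\sum_yP(\tilde X=y\mid X=x)\,\frac{\tilde P_{\theta^*}(y)}{\tilde P_\theta(y)}.$$
This law has full support, so (1) has a unique maximizer and a negative definite Hessian. Hence $M$ is analytic.

At $\theta^*$ the law equals $P_{\theta^*}$, so $M(\theta^*)=\theta^*$. Its logarithmic derivative in direction $\delta$ is $f-Kf$. Differentiating the score equations and using (4) gives, for every admissible $G'$,
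$$\sum_rE[w_rg_rg'_r]=\sum_rE[\xi_rg'_r(f-Kf)]=\sum_rE[w_rg'_r\,\partial_r(f-Kf)].\tag{5}$$
These are the normal equations. The last claim holds because $\partial_rf$ is fitted exactly by $\delta$. ∎

### A.2 Two Estimates

Put $\vartheta_{ij}=\min(|\theta^*_{ij}|,1)$. This symmetric matrix has row sums, and hence operator norm, at most $\nu-1$. Let $x^j$ denote $x$ with spin $j$ flipped.

**Lemma 2.** *If $\kappa\le1$, then $E\operatorname{Var}(F\mid\tilde X)\le8\gamma\|\nabla F\|^2$ for every $F$.*

*Proof.* We use the following inequality of Wu (2006). Suppose that changing spin $k$ moves the conditional law of spin $j$ by at most $c_{jk}$ in total variation, and that $(c_{jk})$ has spectral radius at most $\alpha<1$. Then
$$(1-\alpha)\operatorname{Var}F\le\sum_jE\operatorname{Var}(F\mid X_{\setminus j}).$$

Given $\tilde X$ and $X_{\setminus j}$, a candidate $j$ differs from its record with probability
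$$\Big(1+\tfrac{1-\gamma_j}{\gamma_j}e^{2\tilde X_jh_j}\Big)^{-1}.$$
On $|h_j|\le\tau$ this is at most $2\gamma e^{2\tau}$, and its derivative in $h_j$ is at most $4\gamma e^{2\tau}$ in absolute value. The posterior therefore admits $c_{jk}=8\gamma e^{2\tau}\vartheta_{jk}$ and $\alpha=1/2$.

Finally, $\operatorname{Var}(F\mid X_{\setminus j},\tilde X)=(\partial_jF)^2\operatorname{Var}(X_j\mid X_{\setminus j},\tilde X)$, and
$$E\big[\operatorname{Var}(X_j\mid X_{\setminus j},\tilde X)\mid X_{\setminus j}\big]\le E[(X_j-\tilde X_j)^2\mid X_{\setminus j}]\le4\gamma.\qquad∎$$

**Lemma 3.** *(i) For $y\in\mathbb R^p$,*
$$\|y\cdot\xi\|^2\le\nu\sum_iy_i^2Ew_i\le\nu^2\|y\cdot X\|^2.$$
*(ii) If $i\ne j$ and $g$ does not depend on $x_i$, then*
$$\|(\partial_j\tanh h_i)\,g(X^j)\|^2\le\vartheta_{ij}^2e^{2\tau}E[w_ig^2].$$

*Proof.* (i) By (4), $E\xi_i^2=Ew_i$ and $|E\xi_i\xi_k|\le\vartheta_{ik}Ew_i$ for $i\ne k$. With $2|y_iy_k|\le y_i^2+y_k^2$, this gives the first inequality. Also by (4),
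$$\sum_iy_i^2Ew_i=E[(y\cdot\xi)(y\cdot X)]\le\|y\cdot\xi\|\,\|y\cdot X\|.$$
Substituting the first inequality gives the second.

(ii) Write $\theta=\theta^*_{ij}$, $H=\cosh h_i(x)$, $H'=\cosh h_i(x^j)$ and $h=h_j-\theta x_i$. Then
$$\partial_j\tanh h_i=\frac{\sinh\theta\cosh\theta}{HH'},\qquad HH'\ge\cosh^2\theta,\qquad|h|\le\tau-|\theta|.$$
Flipping $x_j$ multiplies the marginal probability of $x_{\setminus i}$ by $e^{-2x_jh}H'/H$. After this change of variables, the left side of (ii) is
$$E\Big[w_ig^2\,e^{-2x_jh}\,\frac{\sinh^2\theta\cosh^2\theta}{HH'}\Big]\le e^{2\tau}\big(e^{-|\theta|}\sinh|\theta|\big)^2E[w_ig^2].$$
It remains to note that $e^{-|\theta|}\sinh|\theta|\le\vartheta_{ij}$. ∎

### A.3 Proof

Take $G$ from Lemma 1, and put $\|G\|_w^2=\sum_rE[w_rg_r^2]$ and $F=\sum_r\xi_rg_r$. By (5), the Cauchy–Schwarz inequality and Lemma 2,
$$\|G\|_w^2=E[F(f-Kf)]=E\operatorname{Cov}(F,f\mid\tilde X)\le8\gamma\|\nabla F\|\,\|\nabla f\|.\tag{6}$$
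The discrete product rule gives
$$\partial_jF=g_j+\sum_iG_{ij}\xi_i-\sum_{i\ne j}(\partial_j\tanh h_i)\,g_i(x^j).$$
View each term as a vector indexed by $j$. The first has norm at most $e^\tau\|G\|_w$. By Lemma 3(ii), the third has norm at most $(\nu-1)e^\tau\|G\|_w$. Thus
$$\|\nabla F\|\le\nu e^\tau\|G\|_w+S,\qquad S^2=\sum_j\Big\|\sum_iG_{ij}\xi_i\Big\|^2.$$

*Joint update.* Since $G$ is symmetric, Lemma 3(i) gives $S^2\le\nu^2\sum_j\|g_j\|^2\le\nu^2e^{2\tau}\|G\|_w^2$. Also $\|\nabla f\|\le e^\tau\|\delta\|_w$. Now (6) gives $\|J\delta\|_w\le\kappa\|\delta\|_w$, which proves (a).

*Node-wise update.* Applying Lemma 3(i) to rows bounds the Frobenius norm:
$$\|G\|_{\rm F}^2\le\nu e^{2\tau}\sum_r\|g_r\|^2\le\nu e^{4\tau}\|G\|_w^2.$$
Applying it to columns gives $S^2\le\nu\|G\|_{\rm F}^2$. Hence $\|\nabla F\|\le2\nu e^{2\tau}\|G\|_w$.

Since $\|\nabla f\|^2\le D_{\max}\|\delta\|_{\rm F}^2$, (6) gives $\|G\|_w\le\kappa\sqrt{D_{\max}}\|\delta\|_{\rm F}$. Merging satisfies $\|J\delta\|_{\rm F}\le\sqrt2\|G\|_{\rm F}$, and (b) follows. ∎

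## Appendix B: Proof of Theorem 2

### B.1 Reduction

The model and the updates are invariant under swaps within pairs of count nodes, and under exchanging the two $+$ pairs with the two $-$ pairs. Let $\mathcal S$ be the space of quadratics that are invariant under the swaps and odd under the exchange. Then $J$ preserves $\mathcal S$.

Each element of $\mathcal S$ is uniquely the sum of
$$f_{a,b}=I_u\,a\cdot\Delta+I_v\,b\cdot\Delta$$
and a quadratic in the participants. The operator $K$ fixes functions of the participants, so $J$ annihilates the second summand. It suffices to study the induced $4\times4$ matrix on $(a,b)$.

Fix $N$, and take $f=f_{a,b}$ with $|(a,b)|\le1$. Limits are along any sequence with
$$R\to\infty,\qquad L\to\infty,\qquad R\gamma=\gamma^2/\varepsilon\to0.\tag{7}$$
Constants may depend on $N$ unless they are called absolute.

Call a pair $\{x,x^r\}$ a *move*, with conductance $\pi(x)\pi(x^r)/(\pi(x)+\pi(x^r))$. The conductance lies between half the smaller weight and the smaller weight. Up to a constant factor, $\sum_rE[w_r(\partial_rF)^2]$ equals $\mathcal E(F)$, the sum over moves of conductance times squared increment of $F$.

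When $x_c=x_{c'}$, label the candidate state by $I_uI_v$. By (2), state $00$ has weight of order $e^{-L\Phi}$, and the other three states have weight of order $\varepsilon e^{-L\Phi}$. When $x_c\ne x_{c'}$, every weight is $O(\varepsilon e^{-2L})$.

For $x_c=x_{c'}$, Bayes' rule now gives:

* a record $00$ comes from state $00$ with probability $1-O(\varepsilon)$;
* a record $10$ or $01$ comes from state $00$ with probability $1-O(1/R)$;
* a record $11$ comes from state $11$ with probability $1-O(R\gamma)$.

Consequently,
$$Kf=\begin{cases}O(\gamma)&\text{in state }00,\\ o(1)&\text{in states }10\text{ and }01,\\ s\cdot\Delta+o(1)&\text{in state }11,\end{cases}\qquad s=a+b.\tag{8}$$

### B.2 The Joint Fit and the Candidate Regressions

Write $\mathcal E=\mathcal E_0+\mathcal E_1$, where $\mathcal E_0$ contains the flips of $u$ or $v$ at valid participant configurations. Let $\hat f=f_{\hat a,\hat b}$ minimize $\mathcal E_0(Kf-\hat f)$.

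By (8), $\hat a$ converges to the minimizer over $y\in\mathbb R^2$ of
$$\sum_i\Big[\pi_i^{10}(y\cdot k_i)^2+\frac{\pi_i^{01}\pi_i^{11}}{\pi_i^{01}+\pi_i^{11}}\big((y-s)\cdot k_i\big)^2\Big].\tag{9}$$
The same holds for $\hat b$ with $10$ and $01$ interchanged.

Every move in $\mathcal E_1$ is of one of two kinds:

* Both ends have $x_u=x_v=x_c=x_{c'}$. Then $Kf-\hat f=O(\gamma)$ at both ends.
* Some end has $x_c\ne x_{c'}$, or has $\Phi\ge1$ and a state other than $00$. Then the conductance is $O(\varepsilon e^{-L})$.

Hence $\mathcal E_1(Kf-\hat f)=O(\gamma^2+\varepsilon e^{-L})=o(\varepsilon)$.

By Lemma 1, the joint $(I-J)f$ is the $\mathcal E$-projection of $Kf$ onto the quadratics. Write it as $\hat f+g$ with $g\in\mathcal S$. By the choice of $\hat f$, we have $\mathcal E_0(g,Kf-\hat f)=0$. Therefore
$$\mathcal E(g)=\mathcal E(g,Kf-\hat f)=\mathcal E_1(g,Kf-\hat f)\le\mathcal E(g)^{1/2}\,\mathcal E_1(Kf-\hat f)^{1/2}.$$
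So $\mathcal E_0(g)=o(\varepsilon)$. But $\mathcal E_0(g)/\varepsilon$ is at least a constant times the squared length of the $(a,b)$ coordinates of $g$. Those coordinates therefore tend to zero.

The same argument, restricted to flips of $u$, shows that the separate regression at $u$ returns $\hat a+o(1)$. Likewise the regression at $v$ returns $\hat b+o(1)$.

### B.3 The Participant Regressions

For a node-wise update we also need $G_{ru}$ and $G_{rv}$, where $r$ is a count node and $g_r$ is the fit to $\partial_rKf$.

Every flip of $r$ has an end with $\Phi\ge1$, and an end with $\Phi\ge2$ if $\sum_it_i\ne1$. By (8), these flips contribute $o(\varepsilon e^{-L})$ to $\mathcal E(Kf)$, except those with $x_c=x_{c'}$, state $11$ and $\sum_it_i=1$. Each of the latter has conductance at most $2\varepsilon e^{-L}$.

Since $|Kf|\le\max|f|$, the total is at most $(C_0+o(1))\varepsilon e^{-L}$, with $C_0$ absolute. Projection does not increase norms, so the conductance-weighted sum of $g_r^2$ obeys the same bound.

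Choose a valid configuration of type 1 whose active count node lies on the same side, $+$ or $-$, as $r$. Flipping $r$ then gives $\Phi=1$. In each of the states $00$ and $10$, this move eventually has conductance at least $N\varepsilon e^{-L}/(2m_1)$. The two values of $g_r$ differ by $2|G_{ru}|$. Hence $\limsup|G_{ru}|\le C_1N^{-1/2}$, with $C_1$ absolute. Type 2 gives the same bound for $G_{rv}$.

### B.4 Completion

Up to terms with coefficients of order $1/N$, (9) equals
$$Ny_1^2+2(y_1+2y_2)^2+(2y_1+y_2-2s_1-s_2)^2.$$
As $N\to\infty$, its minimizer tends to $(0,(2s_1+s_2)/9)$. Together with the symmetric calculation for $v$, this gives the map (3), which has eigenvalue $-1/9$.

The induced matrix of $I-J$ thus approaches (3) for the joint update, and $\omega$ times (3) for a node-wise update. Fix $N$ large. By continuity of eigenvalues, the update is eventually unstable along every sequence (7). So there are fixed $R,L$ for which it is unstable for all large $\beta$.

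Setting $2\beta=\tau-C(N,L)$ gives width at most $\tau$ and $\gamma=Re^{2C(N,L)}e^{-2\tau}$. ∎

## Appendix C: Proof of Theorem 3

### C.1 Reduction

The Jacobian preserves the quadratics that are invariant under permutations of the units. With $x^{(k)}\in\{-1,1\}^5$ the spins of unit $k$, these have the form
$$f=\sum_kq(x^{(k)})+\frac1{2(N-1)}\sum_{k\ne l}(x^{(k)})^TBx^{(l)}.$$
Here $q$ is a quadratic in five spins and $B$ is a symmetric $5\times5$ matrix. We compute $J$ in the coordinates $(q,B)$, whose number does not depend on $N$. Limits are along any sequence with $N\to\infty$ and $\gamma\to0$.

Let $r$ be a node of unit 1, and let bars denote averages over the other units. Then $\partial_rf=\partial_rq+(B\bar x)_r$. By symmetry, the fit at $r$ uses only the four other spins of unit 1 and the five entries of $\bar x$.

Put $\sigma_i=\operatorname{sign}\bar z_i$. The Curie–Weiss law of large numbers states that $|\bar z_i|\to m$ in probability (Ellis, 1985, Section IV.4). Using exchangeability, independence of the blocks and conditional independence of the candidates, we obtain, with errors vanishing in $L^2$,
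$$\bar z_i\approx m\sigma_i,\quad\bar u\approx\tfrac{Tm}2(\sigma_1+\sigma_2),\quad\bar v\approx\tfrac{Tm}2(\sigma_1+\sigma_3),\quad\overline{z_1z_2z_3}\approx m^3\sigma_1\sigma_2\sigma_3.\tag{10}$$
Thus $(B\bar x)_r\approx\sum_i\phi_{ri}\sigma_i$, where the $\phi_{ri}$ are linear in $B$.

In the limit $\sigma$ is uniform. Given $\sigma$, the $z_i$ of unit 1 are independent with means $m\sigma_i$. Given these, $u$ and $v$ are independent with means $\frac T2(z_1+z_2)$ and $\frac T2(z_1+z_3)$. The limit of $w_r$ is the variance of $x_r$ given $\sigma$ and the other four spins. Write $W_r=E[w_r\mid\sigma]$ under this limit law.

### C.2 The Limiting Regressions

Given the participants, $K$ acts separately on each candidate $s$. It maps $x_s$ to $x_s-4\gamma\eta_s$, where
$$\eta_s=\frac{(1-\gamma)\,\xi_s}{1-(1-2\gamma)^2\tanh^2h_s}=\frac{\xi_s}{w_s}+O(\gamma).$$
Therefore, with sums over candidates,
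$$\frac{f-Kf}{4\gamma}=\sum_s\eta_s\,\partial_sf-4\gamma\sum_{s<t}\delta_{st}\eta_s\eta_t.$$
Apply $\partial_r$. The double sum contributes $O(\gamma)$. Candidates outside unit 1 contribute $\sum_s\delta_{rs}\eta_s$, which has norm $O(N^{-1/2})$ because the $\eta_s$ are conditionally independent and centered.

The response divided by $4\gamma$ is thus asymptotic in $L^2$ to a function $Y_r$ of $\sigma$ and unit 1. When $q=0$,
$$Y_r=(\partial_r\eta_u)\sum_i\phi_{ui}\sigma_i+(\partial_r\eta_v)\sum_i\phi_{vi}\sigma_i.\tag{11}$$

Next expand
$$\tanh h_u=\alpha_1(z_1+z_2)+\alpha_2z_3+\alpha_3z_1z_2z_3.$$
Here $\alpha_1\to T/2$, $\alpha_2\to0$ and $\sqrt N\alpha_3\to-c_0T^2/2$. Replace the regressor $\bar u$ by
$$Z_u=\sqrt N\big(\bar u-\alpha_1(\bar z_1+\bar z_2)-\alpha_2\bar z_3\big)\approx\sqrt N\,\bar\xi_u+\epsilon\,\sigma_1\sigma_2\sigma_3,$$
where $\epsilon=-c_0T^2m^3/2$. Replace $\bar v$ by the analogous $Z_v$.

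Given all participants and unit 1, the terms $\sqrt N\bar\xi_u$ and $\sqrt N\bar\xi_v$ are centered and independent. In the inner product weighted by $w_r$, they are therefore orthogonal to each other and to every function of $\sigma$ and unit 1. Their squared norms tend to $E[W_rW_u]$ and $E[W_rW_v]$. The limiting Gram matrix is nonsingular, so the regression coefficients converge.

Let $\chi_r$ be the residual of $\sigma_1\sigma_2\sigma_3$ after weighted projection onto $\sigma_1,\sigma_2,\sigma_3$ and the four local spins. For $s\in\{u,v\}$, the limiting coefficient of $Z_s$ is $\epsilon\psi_{rs}+O(\epsilon^3)$, where
$$\psi_{rs}=\frac{E[w_rY_r\chi_r]}{E[W_rW_s]}.\tag{12}$$

After division by $\sqrt N$, only the coefficients coming from $Z_u$ and $Z_v$ survive. Hence
$$\frac J{4\gamma\sqrt N}\longrightarrow\epsilon\Lambda+O(\epsilon^3).\tag{13}$$
The matrix $\Lambda$ does not depend on $\epsilon$. It returns $q'=0$ and the matrix $B'$ obtained by merging the rows
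$$\psi_{ru}\big(\bar u-\tfrac T2(\bar z_1+\bar z_2)\big)+\psi_{rv}\big(\bar v-\tfrac T2(\bar z_1+\bar z_3)\big).\tag{14}$$

### C.3 A Nonzero Eigenvalue

Work in the $\Lambda$-invariant subspace $q=0$, and let $r\in\{v,z_3\}$. In the limit $\partial_r\eta_u=0$, and $w_r$ and $\partial_r\eta_v$ depend only on $(\sigma_1,\sigma_3,z_1,z_3,v)$. This vector is independent of $(\sigma_2,z_2)$.

Both $W_r$ and $H_r:=E[w_r\partial_r\eta_v\mid\sigma]$ depend only on $\varsigma=\sigma_1\sigma_3$. Denote their values by $W_r^\pm$ and $H_r^\pm$. Then
$$\chi_r=\sigma_2\Big(\varsigma-\frac{W_r^+-W_r^-}{W_r^++W_r^-}\Big).$$
Indeed, the centering makes this function orthogonal to $\sigma_2$ and $z_2$. Independence makes it orthogonal to $\sigma_1,\sigma_3,z_1,z_3,v$. It is then orthogonal to $u$, whose conditional mean is linear in $z_1,z_2$.

Since $W_u$ depends only on $\sigma_1\sigma_2$, it is independent of $W_r$. Equations (11) and (12) give
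$$\psi_{ru}=\frac{\Gamma_r\,\phi_{v2}}{EW_u},\qquad\Gamma_r=\frac{2(H_r^+W_r^--H_r^-W_r^+)}{(W_r^++W_r^-)^2}.$$
By the symmetry exchanging $u$ with $v$ and $z_2$ with $z_3$, we also have $\psi_{uv}=\Gamma_v\phi_{u3}/EW_u$.

From (10) and (14),
$$\phi'_{u3}=m\big(B'_{uz_3}+\tfrac T2B'_{uv}\big)=m\Big(-\omega\tfrac T2\psi_{uv}+(1-\omega)\psi_{z_3u}+\tfrac T4(\psi_{uv}+\psi_{vu})\Big).$$
So $\Lambda$ acts on the two independent functionals $(\phi_{u3},\phi_{v2})$ by
$$\frac m{EW_u}\begin{pmatrix}e_1&e_2\\e_2&e_1\end{pmatrix},\qquad e_1=\tfrac T2\big(\tfrac12-\omega\big)\Gamma_v,\quad e_2=\tfrac T4\Gamma_v+(1-\omega)\Gamma_{z_3}.\tag{15}$$

It remains to compute the two constants. For $r=v$ we have $H_v=1$ and $W_v=1-T^2(1+m^2\varsigma)/2$. Since $T^2=1/2$, it follows that $\Gamma_v\to4/9$ as $m\to1$.

For $r=z_3$, put $j=m\sigma_3z_1$ and $y=vz_1$. Given $\sigma$, the configurations of $(z_1,z_3,v)$ with $z_3=z_1$ and with $z_3=-z_1$ have probabilities
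$$P_+=\tfrac18(1+j\varsigma)(1+j)(1+Ty),\qquad P_-=\tfrac18(1+j\varsigma)(1-j).$$
This pair has weight $4P_+P_-/(P_++P_-)$, and $\partial_{z_3}\eta_v=-T/(2(1+Ty))$. Hence
$$(W_{z_3},H_{z_3})=\frac{1-m^2}2\sum_{j=\pm m}\ \sum_{y=\pm1}\frac{1+j\varsigma}{2+(1+j)Ty}\,\Big(1+Ty,\ -\frac T2\Big).$$
Divide by $1-m^2$, which leaves $\Gamma_{z_3}$ unchanged, and let $m\to1$. The limits are $W^\pm=1$, $H^+=-T$ and $H^-=-T/2$. Thus $\Gamma_{z_3}\to-T/4$.

Fix $\beta$ so large that $m$ is close to 1. This fixes $\tau_1$. If $\omega\ne1/2$, then $e_1\ne0$. If $\omega=1/2$, then $e_2$ is close to $T/9-T/8\ne0$. In either case (15) is a nonzero symmetric matrix, so $\Lambda$ has a nonzero real eigenvalue.

Choose $c_0$ small, with the sign that makes $\epsilon$ times this eigenvalue positive. The limit in (13) then has an eigenvalue with positive real part. The convergence holds along every sequence with $N\to\infty$ and $\gamma\to0$, so the theorem follows. ∎

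## Appendix D: Proof of the Proposition

For $\theta$ in a compact set and $Q$ near $\tilde P_{\theta^*}$, the maximizers of (1) are bounded and the objective is uniformly strongly concave on bounded sets. The sample and population updates therefore differ by $O_P(n^{-1/2}+\lambda_n)$, uniformly on compact sets.

(a) In a suitable norm, $M$ is a strict contraction on a ball around $\theta^*$. Summing the geometric series of errors gives the claim.

(b) The flip channel is invertible, so $E[f\mid\tilde X]$ is constant only if $f$ is. The Fisher information of $\tilde X$ is therefore positive definite. In the norm it defines, $J$ has operator norm above one. To second order, the expected log likelihood falls short of its maximum by half the squared distance to $\theta^*$ in this norm. Starting in a direction that $J$ expands proves the claim.

(c) The map $M$ depends only on the weights of pairs containing a candidate. Let $M_0$ be the induced map on those weights. Its Jacobian $J_0$ at the truth has the same nonzero eigenvalues as $J$.

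When the true parameter is zero, $J_0$ is diagonal, with entries $1-(1-2\gamma_s)^2(1-2\gamma_{s'})^2>0$ indexed by those pairs $\{s,s'\}$. Along the ray $t\theta^*$, the analytic function $\det J_0$ thus has only isolated zeros. Choose $t\le1$ near 1 at which $J_0$ is invertible and instability persists.

We now follow the argument of Lee et al. (2016). Suppose a $C^1$ local diffeomorphism has a fixed point with an eigenvalue of modulus above one. By the center-stable manifold theorem (Shub, 1987, Theorem III.7), the points whose orbits stay in a small ball around it lie in a submanifold of positive codimension.

The Jacobian determinant of $M_0$ is analytic and not identically zero, so preimages of null sets under $M_0$ are null. The starts whose orbits eventually remain in the ball therefore form a null set. For fixed $k$, the sample iterate converges in probability to the population iterate, which gives the last assertion.

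(d) Near $(\theta^*,\tilde P_{\theta^*},0)$ all fitted coefficients are nonzero, so the penalty is locally linear. By the implicit function theorem, the update is smooth jointly in $(\theta,Q,\lambda)$. Its Jacobian therefore has an eigenvalue with real part above one throughout a neighborhood of this point. ∎
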